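# The Price of Asynchrony for Online Gradient-Push Is Polynomial on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

The AD-OGP algorithm of Jiang et al. [8] divides each gradient step by a push-sum weight, and its regret bound allows this weight to be exponentially small in the number $m$ of learners. Such decay is familiar on directed graphs. But AD-OGP runs on a fixed undirected graph, where only timing could cause it. We ask how far timing alone can starve a learner of weight, and what this costs in regret.

Let $\kappa$ be the ratio of the slowest to the fastest step of the system. We prove that unmodified AD-OGP has regret $m^{O(\kappa)}\sqrt T$ on **every** connected undirected graph. On complete graphs and expanders the regret is $m^{\Omega(\kappa)}\sqrt T$ for every learning rate. On the ring the exponent of $m$ is only $\Theta(\sqrt\kappa)$, so better connectivity can make the algorithm less robust.

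Section A reviews earlier work, and Section B states the model and the results. Sections C, D and E prove Theorems 1, 2 and 3, respectively.

## A Related Work

Two lines of research are relevant: asynchronous push-sum, and random walks whose dynamics change over time.

### A.1 Asynchronous Push-Sum

Push-sum is due to Kempe et al. [9]. For random schedules, its rate can be bounded through the law of the schedule; see [6] for recent results. For worst-case schedules, the analyses we know [2, 16, 8] bound the mass transferred between two learners by the contribution of a single path. In [8] this gives $\alpha_0=m^{-(\mathcal D+1)\Gamma}$, and the regret is polynomial in $1/\alpha_0$. Here $\mathcal D$ is the diameter, and $\Gamma\ge m$ is the maximal message delay plus the maximal gap between a learner's updates, both counted in events. Constants exponential in the diameter also appear in recent work on broadcast gradient-push [12].

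Other algorithms avoid push-sum weights by forwarding individual gradients [7] or by gossiping in synchronous rounds [13]. Our subject is push-sum itself, and we make no claim about minimax regret.

We go beyond [2, 16, 8] on undirected graphs in three respects. *First*, the diameter disappears from the exponent. *Second*, the event count $\Gamma$ is replaced by a ratio $\kappa\le\Gamma$ that need not grow with $m$. To our knowledge, this gives the first polynomial worst-case bound for asynchronous push-sum on general undirected graphs. *Third*, we prove matching lower bounds on the regret.

### A.2 Time-Inhomogeneous Random Walks

Bounding the weights is a stability problem in the sense of Saloff-Coste and Zúñiga [14]. Walks on changing undirected graphs can be exponentially slow [3]. Polynomial bounds are known when the kernels share a stationary distribution [15], which the transition matrices of AD-OGP do not.

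The closest results concern Euclidean space. Armstrong and Zeitouni [1] show that the extremal probabilities for a controlled martingale to be near the origin at a prescribed time obey power laws with anomalous exponents. Such exponents go back to [4]. These works suggest a $\kappa$-dependent power law on the ring, and Section E uses a test function in their tradition.

Our multiscale argument is modeled on the growth lemmas of Krylov and Safonov [10], but assumes no geometry. It relies on reversibility and on the folklore pruning argument that turns large average degree into large minimum degree.

## B The Regret of AD-OGP

Let $\mathcal G=(V,E)$ be a connected undirected graph with $m\ge2$ learners, and put $\gamma_i=1/(|\mathcal N(i)|+1)$. The decision set $\mathcal K$ is closed and convex with diameter at most $F$. The losses are convex, with gradients of norm at most $G$.

Learner $i$ holds a pair $(\boldsymbol x_i,y_i)$, initially $(\boldsymbol w_0,1)$ with $\boldsymbol w_0\in\mathcal K$. It alternates between predicting $\boldsymbol w_i=\boldsymbol x_i/y_i$ and performing the *update*
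$$\boldsymbol x_i\leftarrow\gamma_iy_i\,\Pi_{\mathcal K}\Big(\frac{\boldsymbol x_i-\eta\boldsymbol g}{y_i}\Big),\qquad y_i\leftarrow\gamma_iy_i,$$
where $\boldsymbol g$ is the gradient of the loss at its last prediction. It sends a copy of the new pair to each neighbor, who later adds the copy to its own pair.

An update thus creates $1/\gamma_i$ equal *shares*, one of which is retained. A share is *consumed* by the first update of its recipient after it has been added. We call the time from creation to consumption a *hop*. A *schedule* fixes the times and the order of all actions.

**Assumption 1.** Every learner performs its first update in $[0,\kappa]$, and every hop has length in $[1,\kappa]$.

Any clock may be used. With the event index as the clock, the assumptions of [8] give Assumption 1 with $\kappa=\Gamma$. Physical time can be far better. Suppose that a gradient takes at least one time unit to compute, during which the learner does no averaging. Then $\kappa$ can be taken to be the longest message delay plus the longest wait for a learner's next update, regardless of $m$.

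For an update $e$, let $t_e$ be its time, $y_e$ the weight of its learner just before it, $f_e$ its loss, and $l_e$ the moment of the corresponding prediction. As in [8], the regret of a reference learner $j$ is
$$\mathbf{Regret}_j=\max_{\boldsymbol u\in\mathcal K}\sum_e\big(f_e(\boldsymbol w_j(l_e))-f_e(\boldsymbol u)\big),$$
where the sum runs over the first $T$ updates. We study
$$Y(\mathcal G,\kappa)=\sup\frac1{y_e},\qquad R(\mathcal G,\kappa)=\limsup_{T\to\infty}\ \inf_{\eta>0}\ \sup\ \max_j\frac{\mathbf{Regret}_j}{\sqrt T}.$$
Both suprema range over schedules satisfying Assumption 1. The first also ranges over updates, and the second over instances with $F=2$ and $G=1$. Below, $c$, $C$ and $\kappa_0$ are positive constants, absolute unless stated otherwise.

**Theorem 1.** *On every connected undirected graph, Assumption 1 implies $y_e\ge m^{-C\kappa}$ for all updates $e$. Moreover, for every $T$ there is a learning rate, depending only on $m,\kappa,F,G,T$, such that*
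$$\mathbf{Regret}_j\le m^{C\kappa}FG\sqrt T\qquad\text{for all }j\in V.$$

The next theorem shows that the exponent has the right order, and that undirectedness is needed even when the synchronous transition matrix is doubly stochastic. Let $P(i,j)=\gamma_i$ for $j\in\mathcal N(i)\cup\{i\}$, and $P(i,j)=0$ otherwise.

**Theorem 2.**

*(a) On the complete graph, $Y,R\ge m^{c\kappa}$ for all $\kappa\ge\kappa_0$.*

*(b) The same holds on every $d$-regular graph for which $P$ has second largest eigenvalue at most $1-\delta$, with $c$ and $\kappa_0$ depending only on $d$ and $\delta>0$.*

*(c) On the directed ring, where each update retains one share and sends one to the successor, $Y,R\ge\exp(\Omega(m))$ already for $\kappa=3$.*

**Theorem 3.** *On the undirected ring with $m\ge3$ and $\kappa\ge\kappa_0$, both $\log Y$ and $\log R$ are $\Theta(\kappa+\sqrt\kappa\log m)$.*

Each lower bound uses one periodic schedule with no message delay, so knowing the schedule does not help in tuning $\eta$. The bounds match up to constant factors in the exponent, which we have not optimized.

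## C Proof of Theorem 1

The proof has three steps. We first reduce the weight bound to the existence of certain sequences of sets, which we call ladders. We then build ladders on an arbitrary graph. Finally, we deduce the regret bound. The schedule is fixed throughout.

### C.1 Represent the Weights by a Random Walk with a Distorted Clock

Call each pair held by a learner or in transit a *packet*. A *token* travels with the packets: whenever its packet undergoes an update, it follows a uniformly random share. Let $Q(i,\xi)$ be the probability that a token starting in learner $i$'s initial pair lies in packet $\xi$ at a given moment. Define $Q(e,\xi)$ likewise for a token starting at update $e$.

Let $\boldsymbol z_e$ and $\boldsymbol z_e^+$ be the ratio $\boldsymbol x/y$ of the updating learner just before and just after $e$, and put $\boldsymbol\epsilon_e=y_e(\boldsymbol z_e^+-\boldsymbol z_e)$. All ratios lie in $\mathcal K$, because adding packets takes a convex combination of their ratios. Hence $\|\boldsymbol\epsilon_e\|\le\eta G$. By linearity,
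$$y_\xi=\sum_{i\in V}Q(i,\xi),\qquad \boldsymbol x_\xi=y_\xi\boldsymbol w_0+\sum_{e\text{ so far}}Q(e,\xi)\boldsymbol\epsilon_e.\tag{1}$$

Let $X_0,X_1,\dots$ be the learners of the successive updates that a token visits, and $\tau_0,\tau_1,\dots$ their times. Whatever the schedule, **$X$ is the Markov chain with kernel $P$**. The schedule only affects the clock: $\tau_n$ is determined by the starting update and $X_1,\dots,X_n$, and $\tau_{n+1}-\tau_n\in[1,\kappa]$.

The kernel $P$ is reversible with respect to the distribution $\mu(i)\propto1/\gamma_i$, and $\mu(i)\ge2/m^2$. Fix the power of two $N=2^K\in(m^4/2,m^4]$. Then
$$P^N(i,j)\ge\mu(j)/2\qquad\text{for all }i,j.\tag{2}$$
To see this, apply Cauchy–Schwarz along a path joining the extreme values of $f:V\to\mathbb R$. This gives
$$\mathrm{Var}_\mu f\le\frac m4\sum_{\{i,j\}\in E}(f_i-f_j)^2\le\frac{m^3}4\langle f,(I-P)f\rangle_\mu.$$
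Also $P(i,i)\ge1/m$, so all eigenvalues other than $1$ have modulus at most $\lambda=1-4/m^3$. Now (2) follows from the standard bound $|P^n(i,j)/\mu(j)-1|\le\lambda^n/\min\mu$ [11, Chapter 12].

Mixing alone does not bound the weights. The number of steps taken by a given time depends on the path, so the schedule can hurry or delay precisely those tokens that approach a given learner. We need places where a token can wait.

A *ladder* to $v$ is a sequence of nonempty sets $A_0=\{v\},A_1,\dots,A_K,A_{K+1}=V$, not necessarily nested. Its waiting and descending probabilities are
$$p_k=\min_{i\in A_k}\Pr\nolimits_i\big(X_{j2^k}\in A_k\text{ for all integers }1\le j\le2\kappa\big),\qquad q_k=\min_{i\in A_{k+1}}P^{2^k}(i,A_k).$$
Its *value* is $\gamma_v^{3\kappa}\prod_{k=1}^Kp_k\prod_{k=0}^Kq_k$. None of these quantities involves the schedule.

**Lemma 1.** *Suppose that $v$ has a ladder of value at least $\alpha$, and let $e$ be an update of $v$.*

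*(a) A token starting at any update of time at most $t_e-\kappa(2N-1)$ visits $e$ with probability at least $\alpha$.*

*(b) $y_e\ge\alpha$.*

*Proof.* Call $t_e-\tau_n$ the *slack* of the token, and put $s_k=\kappa(2^k-1)$. For $k\le K$, say that the token is *on rung $k$* if it is at an update of a learner in $A_k$ with slack in $[s_k,\,s_{k+2}-2^k)$. It is on rung $K+1$ if its slack is at least $s_{K+1}$.

Start on rung $k\ge1$, and run blocks of $2^k$ steps as long as the slack is at least $s_{k+1}$. A block takes time between $2^k$ and $\kappa2^k=s_{k+1}-s_k$. Therefore we stop, at a stopping time of $X$, with slack in $[s_k,s_{k+1})$.

If $k\le K$ and a $j$-th block is run, then $s_{k+1}<s_{k+2}-j2^k$, which means $j<2\kappa$. So we stop in $A_k$ with probability at least $p_k$. For $k=K+1$ this holds with $p_{K+1}=1$.

Now run $2^{k-1}$ further steps. The slack then lies in $[s_{k-1},\,s_{k+1}-2^{k-1})$. By the strong Markov property, the token has reached rung $k-1$ with probability at least $p_kq_{k-1}$.

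On rung $0$ the token is at $v$ with slack in $[0,3\kappa-1)$. It reaches $e$ by following the retained share fewer than $3\kappa$ times. Thus, from any rung, it visits $e$ with probability at least $\alpha$. This proves (a).

For (b), by (1) it suffices to find a learner whose first update lies on a rung. If $t_e\ge2\kappa N$, every first update is on rung $K+1$. If $\kappa2^k\le t_e<\kappa2^{k+1}$ with $0\le k\le K$, the first update of any learner in $A_k$ is on rung $k$, since $\kappa2^{k+1}\le s_{k+2}-2^k$. If $t_e<\kappa$, the first update of $v$ is on rung $0$. □

### C.2 Construct a Ladder on an Arbitrary Graph

A loss of $m^{-C\kappa}$ on each rung would give only a quasi-polynomial bound. The next lemma shows that a costly rung can be made much larger than the one below it. Since no set has measure above one, the costs telescope.

**Lemma 2.** *Let $S$ be a Markov kernel reversible with respect to $\mu$, and let $A\ne\emptyset$. There are $\theta\in(0,1]$ and $B\subseteq V$ such that $\mu(B)\ge\mu(A)/(4\theta)$ and*
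$$S(j,A)\ge\theta^2,\qquad S^2(j,B)\ge\theta^3/16\qquad\text{for all }j\in B.$$

*Proof.* By stationarity,
$$\int_0^1\mu\{j:S(j,A)\ge u\}\,du=\mu(A)=\int_0^1\frac{\mu(A)}{2\sqrt u}\,du.$$
Hence, for some $\theta\in(0,1]$, the set $B_0=\{j:S(j,A)\ge\theta^2\}$ satisfies $\mu(B_0)\ge\mu(A)/(2\theta)$.

Start with $A'=A$ and $B=B_0$. Apply the following deletions one at a time, until neither is possible:

- delete $i$ from $A'$ if $S(i,B)<\theta/8$;
- delete $j$ from $B$ if $S(j,A')<\theta^2/2$.

At the end, every $j\in B$ has $S(j,A)\ge\theta^2$ and $S^2(j,B)\ge(\theta^2/2)(\theta/8)$.

It remains to bound $\mu(B)$. Let $Z$ be the sum of $\mu(i)S(i,j)=\mu(j)S(j,i)$ over the pairs $(i,j)$ such that $i$ was deleted from $A'$ while $j$ was still in $B$. Grouping by $i$ gives
$$Z\le\theta\mu(A)/8\le\theta^2\mu(B_0)/4.$$
For each deleted $j$, the quantity $S(j,A')$ fell by at least $\theta^2/2$ before its deletion. Grouping by $j$ therefore gives $Z\ge\theta^2\mu(B_0\setminus B)/2$. Hence $\mu(B)\ge\mu(B_0)/2$. □

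**Lemma 3.** *Every learner $v$ has a ladder of value at least $m^{-95\kappa-20}$.*

*Proof.* For $k=0,\dots,K-1$, apply Lemma 2 to $A_k$ and $S=P^{2^k}$, obtaining $\theta_k$ and $A_{k+1}$. Then $q_k\ge\theta_k^2$ and $p_{k+1}\ge(\theta_k^3/16)^{2\kappa}$. Moreover, $q_K\ge\mu(A_K)/2$ by (2).

Put $\Lambda=\prod_{k<K}\theta_k$. Since $4^K=N^2$,
$$1\ge\mu(A_K)\ge\frac{\mu(v)}{N^2\Lambda}.$$
Using $\mu(v)\ge2/m^2$ and $N\le m^4$, we obtain
$$\prod_{k=1}^Kp_k\ge\Big(\frac{\Lambda^3}{N^4}\Big)^{2\kappa}\ge\Big(\frac{\mu(v)^3}{N^{10}}\Big)^{2\kappa}\ge m^{-92\kappa},\qquad\prod_{k=0}^Kq_k\ge\frac{\Lambda^2\mu(A_K)}2\ge\frac{\mu(v)^2}{2N^4}\ge m^{-20}.$$
Finally, $\gamma_v^{3\kappa}\ge m^{-3\kappa}$. □

### C.3 Bound the Regret in Terms of the Ladder Value

As in [8], we compare each prediction with the system average $\bar{\boldsymbol w}=\boldsymbol w_0+\frac1m\sum_{e\text{ so far}}\boldsymbol\epsilon_e$.

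**Lemma 4.** *Suppose that every learner has a ladder of value at least $\alpha$, and let $H=2\kappa(N+1)$. Then*
$$\mathbf{Regret}_j\le\frac{mF^2}{2\eta}+\frac{9\eta G^2m^2HT}{\alpha^2}.$$
*The minimizing $\eta$ gives $\mathbf{Regret}_j\le5FG\sqrt{m^3HT}/\alpha$.*

*Proof.* Wherever a token is at time $t$, it visits an update by time $t+\kappa$. Fix an update with time in $[t+2\kappa N,\,t+2\kappa N+\kappa]$. By Lemma 1(a), every token visits it with probability at least $\alpha$. So the total variation distance between the laws of two tokens contracts by a factor $1-\alpha$ over each period of length $H$.

By (1), $y_\xi/m$ is the law of a token starting at a uniformly random learner. Hence, for a packet $\xi$ at time $t$ and an earlier update $e$,
$$|Q(e,\xi)-y_\xi/m|\le(1-\alpha)^{\lfloor(t-t_e)/H\rfloor}.\tag{3}$$
By Lemma 1(b), a learner's weight is always at least $\alpha/m$. At most $2mH$ updates occur in a period of length $H$. Thus (1) and (3) give, at all moments and for all $i$,
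$$\|\boldsymbol w_i-\bar{\boldsymbol w}\|\le\Delta:=2\eta Gm^2H/\alpha^2.$$

Let $e$ be an update of learner $i$, with gradient $\boldsymbol g_e$. At most $m(\kappa+1)$ updates occur between $l_e$ and $e$, so $\bar{\boldsymbol w}$ moves by at most $(\kappa+1)\eta G$ in that period. By convexity, for $\boldsymbol u\in\mathcal K$,
$$\begin{aligned}f_e(\boldsymbol w_j(l_e))-f_e(\boldsymbol u)&\le G\|\boldsymbol w_j(l_e)-\boldsymbol w_i(l_e)\|+G\|\boldsymbol w_i(l_e)-\boldsymbol z_e\|+\langle\boldsymbol g_e,\boldsymbol z_e-\boldsymbol u\rangle\\&\le4G\Delta+(\kappa+1)\eta G^2+\langle\boldsymbol g_e,\boldsymbol z_e-\boldsymbol u\rangle.\end{aligned}$$

Consider the potential $\sum_\xi y_\xi\|\boldsymbol x_\xi/y_\xi-\boldsymbol u\|^2$, which is initially at most $mF^2$. Splitting a packet preserves it, and adding packets does not increase it. The projected step at $e$ increases it by at most $-2\eta\langle\boldsymbol g_e,\boldsymbol z_e-\boldsymbol u\rangle+\eta^2G^2/y_e$. Therefore
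$$\sum_e\langle\boldsymbol g_e,\boldsymbol z_e-\boldsymbol u\rangle\le\frac{mF^2}{2\eta}+\frac{\eta G^2T}{2\alpha}.$$
The lemma follows because $\kappa+1+1/(2\alpha)\le m^2H/\alpha^2$. □

Lemmas 1, 3 and 4 prove Theorem 1.

The contraction behind (3) applies equally to $Q(i,\xi)$. So when asynchronous push-sum averages values of norm at most one, its error at time $t$ is at most $(m^2/\alpha)(1-\alpha)^{\lfloor t/H\rfloor}$. It reaches accuracy $\varepsilon<1$ in time $m^{O(\kappa)}\log(2/\varepsilon)$.

## D Proof of Theorem 2

We first show that a recurring small weight forces large regret, and then produce such weights. Since $Y$ and $R$ are nondecreasing in $\kappa$, we take $\kappa\ge3$ to be an integer in all lower bounds.

### D.1 Convert Small Weights into Regret

Our schedules proceed in rounds $t=1,2,\dots$. In round $t$, the learners of a set $U_t$ all predict, then they update, and then all shares are added. A token makes one step of $P$ if it is in $U_t$, and stands still otherwise.

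An *epoch* consists of $\kappa$ rounds, the first of which has $U_t=V$. Any concatenation of epochs satisfies Assumption 1. A sequence of epochs with $L$ rounds in total is a *$\beta$-starving block* for $v$ if:

- $U_{L-1}=U_L=\{v\}$;
- from every initial position, a token is at $v$ after round $L-2$ with probability at most $\beta/m$.

**Lemma 5.** *Repeat a $\beta$-starving block periodically, with $\mathcal K=[-1,1]$ and $w_0=0$. For every $\eta>0$ and $T\ge mL$, some sequence of linear losses with $G=1$ gives*
$$\max_j\mathbf{Regret}_j\ge\min\Big\{\frac T{2mL},\ \sqrt{\frac T{8mL\beta}}\Big\}.$$
*Moreover, $Y\ge1/\beta$ and $R\ge(8mL\beta)^{-1/2}$.*

*Proof.* The total weight is $m$, so $v$ has weight at most $\beta$ when it enters round $L-1$ of any block. This gives the bound on $Y$. For the regret we use two loss sequences.

(i) The first $T$ updates contain at least $T/(2mL)$ complete blocks. In each of them, let $z$ be the prediction of $v$ in round $L-1$. Put $\sigma=1$ if $z\ge0$, and $\sigma=-1$ otherwise. Use the loss $\sigma w$ in round $L-1$ and the loss $-\sigma w$ in round $L$. All other losses are zero. The algorithm is deterministic, so this sequence can be fixed in advance.

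Learner $v$ receives nothing between these two rounds. Its second prediction $z^+$ therefore satisfies $\sigma(z-z^+)\ge\min\{1,\eta/\beta\}$. Every fixed decision has total loss zero, so
$$\mathbf{Regret}_v\ge\frac T{2mL}\min\{1,\eta/\beta\}.$$

(ii) Let every loss be $f(w)=w$, and compare with $u=-1$. Every regret term is nonnegative. No share is in transit during a prediction. So at the prediction belonging to the $n$-th update, $\sum_jy_j=m$ and $\sum_jy_jw_j\ge-(n-1)\eta$. If $n\le\lceil m/(2\eta)\rceil$, some learner has $w_j\ge-1/2$. Summing the regrets over $j$ and dividing by $m$ gives
$$\max_j\mathbf{Regret}_j\ge\min\Big\{\frac T{2m},\frac1{4\eta}\Big\}.$$

If both bounds are below $T/(2mL)$, their product equals $T/(8mL\beta)$. This proves the regret bound, and letting $T\to\infty$ gives the bound on $R$. □

### D.2 Starve a Learner with Shrinking Balls

Let $V_r$ be the set of learners from which $v$ can be reached along at most $r$ edges. Fix a radius $h$. For $r=h,h-1,\dots,0$, run the epoch $(V,V_r,\dots,V_r)$. This block has $L=\kappa(h+1)$ rounds.

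Suppose that a token is outside $V_r$ after some round of epoch $r$. It stands still for the rest of that epoch. If $r\ge1$, it is then outside $V_{r-1}$ after the first round of the next epoch. By induction, it is never again at $v$ during the block.

Consequently, a token that is at $v$ after round $L-2$ has made a step in every round so far, and has been in $V_h$ after each of them. The block is thus $\beta$-starving whenever
$$\beta\ge m\max_i\Pr\nolimits_i\big(X_1,\dots,X_{L-2}\in V_h,\ X_{L-2}=v\big).$$

(a) On the complete graph take $h=0$. Then $L=\kappa$, and we may take $\beta=m^{3-\kappa}$.

(b) Take $h=\lfloor\log_{d+1}(m/2)\rfloor$. Then $|V_h|\le m/2$ and $h+1\ge\frac12\log_{d+1}m$. For $f$ supported on $V_h$, in the Euclidean inner product,
$$\langle f,Pf\rangle\le(1-\delta)\|f\|^2+\delta\langle f,\mathbf 1\rangle^2/m\le(1-\delta/2)\|f\|^2.$$
The restriction of $P$ to $V_h$ is symmetric with nonnegative entries, so its norm is at most $1-\delta/2$. We may take $\beta=m\exp(-\delta(L-3)/2)$, which is at most $m^{1-c\kappa}$ for large $\kappa$.

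(c) On the directed ring take $\kappa=3$ and $h=m-2$, so that $V_h$ is a directed path. A token that stays in $V_h$ advances at most $m-2$ times in $L-3=3(m-2)$ steps. Each step advances with probability $1/2$. By Hoeffding's inequality, we may take $\beta=m\exp(-(m-2)/6)$.

In each case $L\le\kappa m$. Lemma 5, whose proof does not use undirectedness, now gives Theorem 2. □

## E Proof of Theorem 3

On the ring, a token can wait cheaply in a wide interval. Waiting for $\kappa n$ steps in an interval of radius $\sqrt{an}$ costs about $\kappa/a$ in log-probability, while crossing it in $n$ steps costs about $a$. Both bounds come from the balance $a=\sqrt\kappa$.

### E.1 Construct a Ladder from Intervals

The walk on the ring is the projection of the walk on $\mathbb Z$ with steps uniform in $\{-1,0,1\}$. We need two estimates for the latter.

(E1) If an integer interval $I$ has at least $\sqrt n/2$ points and lies at distance $a\le n$ from $X_0$, then $\Pr(X_n\in I)\ge\exp(-C(1+a^2/n))$.

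(E2) For integers $r\ge1$, we have $\Pr(\max_{j\le n}|X_j-X_0|\le r)\ge\exp(-Cn/r^2)$.

For (E1), use the Gaussian lower bound $\Pr_0(X_n=i)\ge cn^{-1/2}\exp(-Ci^2/n)$, valid for $|i|\le n$ (see, e.g., [5]). If $a\le n/2$, sum it over the $\lceil\sqrt n/2\rceil$ nearest points of $I$. If $a>n/2$, one path of probability $3^{-n}$ suffices. For (E2), note that $\cos(\pi i/(2r+2))$ is an eigenfunction of the walk killed outside $[-r,r]$, with eigenvalue $\frac13+\frac23\cos(\pi/(2r+2))$.

For $0\le k\le K$, let $A_k$ be the projection of $[-r_k,r_k]$, centered at $v$, where
$$r_k=\min\big\{2^k-1,\ \lfloor(\sqrt\kappa\,2^k)^{1/2}\rfloor\big\}.$$
Write $n=2^k$. For $k\ge1$ we have $r_k\ge\frac12\min\{n,(\sqrt\kappa\,n)^{1/2}\}\ge\sqrt n/2$. Also $r_{k+1}-r_k\le n$ for all $k$. This is clear if $r_k=n-1$; otherwise $r_k\le n-2$ and $r_{k+1}\le2r_k+2$.

Since $r_{k+1}^2/n\le2\sqrt\kappa$, estimate (E1) gives $q_k\ge\exp(-C\sqrt\kappa)$ for $k<K$. By (2), $q_K\ge1/(2m)$.

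To wait in $A_k$, the walk may be in $[-\lfloor r_k/2\rfloor,\lfloor r_k/2\rfloor]$ at step $n$, and then stay within $\lceil r_k/2\rceil$ of that position for $\lfloor2\kappa\rfloor n$ steps. By (E1) and (E2),
$$p_k\ge\exp\big(-C\sqrt\kappa-C\kappa n/r_k^2\big)\ge\exp\big(-C'(\sqrt\kappa+\kappa2^{-k})\big).$$
As $K\le4\log_2m$ and $\gamma_v=1/3$, the ladder has value at least $\exp(-C(\kappa+\sqrt\kappa\log m))$. Lemmas 1 and 4 give the upper bounds of Theorem 3.

### E.2 Starve a Learner with a Shrinking Interval

Let $\kappa\ge49$, and identify the learners with the integers in $(-m/2,m/2]$, with $v=0$. Put
$$b=\sqrt{(\kappa-1)/3}\ge4,\qquad J=\lfloor m/(4\kappa)\rfloor,\qquad\rho_s=\sqrt{b^2+s/b}.$$
Run $J$ epochs, numbering their rounds backwards as $s=\kappa J,\dots,1$. In round $s$, all learners update if $\kappa$ divides $s$. Otherwise exactly those with $|i|\le\rho_s$ update. Finish the block with the epoch $(V,\{0\},\dots,\{0\})$.

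**Lemma 6.** *From any initial position, a token is in $\{-1,0,1\}$ after the first $J$ epochs with probability at most $2(4\kappa^2/m)^{b/8}$.*

*Proof.* If $J=0$, the bound exceeds one. Otherwise, a trajectory ending in $\{-1,0,1\}$ stays in $|i|\le m/4+1$, so we may work on $\mathbb Z$. Define
$$\phi(z)=\begin{cases}2-z^2,&|z|\le1,\\ \exp(-b(|z|-1)),&|z|>1.\end{cases}$$
Then
$$\phi(z)\le\exp(-b(|z|-1))\ \text{ for all }z,\qquad\phi(z)\le2-z^2\ \text{ for }|z|\le1+1/b.\tag{4}$$
The first inequality follows from $2-z^2\le1+2(1-|z|)$. For the second, $0\le u\le1/b$ implies $\exp(-bu)\le1-\frac58bu\le1-2u-u^2$.

Put $\phi_s(i)=\phi(i/\rho_s)$, so that $\phi_{s-1}\le\phi_s$. Let $i$ and $i'$ be the positions of the token before and after round $s$. There are three cases.

(i) If $|i|\le\rho_s$, the token makes a step of variance $2/3$. By (4), $\rho_s\ge b$ and $\phi\le2$,
$$\mathbb E\,\phi_{s-1}(i')\le\phi_s(i)-\frac2{3\rho_s^2}\le\phi_s(i)\exp\Big(-\frac1{3\rho_s^2}\Big).$$

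(ii) If $|i|>\rho_s$ and $\kappa\nmid s$, then $i'=i$. Since $\rho_s^2-\rho_{s-1}^2=1/b$,
$$\frac{\phi_{s-1}(i)}{\phi_s(i)}\le\exp\Big(-b\Big(\frac{\rho_s}{\rho_{s-1}}-1\Big)\Big)\le\exp\Big(-\frac1{2\rho_s^2}\Big).$$

(iii) If $|i|>\rho_s$ and $\kappa\mid s$, then (4) gives
$$\mathbb E\,\phi_{s-1}(i')\le\phi_s(i)\cosh(b/\rho_s)\le\phi_s(i)\exp\Big(\frac{b^2}{2\rho_s^2}\Big).$$

In the epoch beginning with round $s=j\kappa$, case (iii) can occur only in the first round, and $\rho_s^2\le\rho_{j\kappa}^2\le4b(j+b)$ throughout. That epoch therefore multiplies the expected test function by at most
$$\exp\Big(\frac{b^2/2-(\kappa-1)/3}{\rho_{j\kappa}^2}\Big)=\exp\Big(-\frac{b^2}{2\rho_{j\kappa}^2}\Big)\le\exp\Big(-\frac b{8(j+b)}\Big).$$
Moreover,
$$\sum_{j=1}^J\frac1{j+b}\ge\log\frac{J+1+b}{1+b}\ge\log\frac m{4\kappa^2}.$$
Since $\phi_{\kappa J}\le2$ everywhere and $\phi_0\ge1$ on $\{-1,0,1\}$, the lemma follows. □

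To be at $0$ after round $L-2$, a token must enter the final epoch in $\{-1,0,1\}$ and then choose learner $0$ in $\kappa-2$ consecutive rounds. The block is therefore $\beta$-starving with
$$\beta=2m\,3^{2-\kappa}(4\kappa^2/m)^{b/8},\qquad L=\kappa(J+1)\le m+\kappa.$$
We have $b=\Theta(\sqrt\kappa)$, and hence $b\log\kappa=o(\kappa)$. So for all $\kappa\ge\kappa_0$ and $m\ge3$,
$$\log\frac1{8mL\beta}\ge c\,(\kappa+\sqrt\kappa\log m).$$
Lemma 5 gives the lower bounds and completes the proof of Theorem 3. □
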